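\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{\textsc{Separating Measurement Error from Structural Endogeneity: The Linear Index Is the Exception}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the IV-Probit and IV-Tobit models, the data cannot tell measurement error from structural endogeneity, so partial effects are only bounded. This paper shows that the cause is the linear index. It studies a nonparametric, nonseparable outcome equation with monotone scalar heterogeneity, an additive first stage, a large-support instrument, and one noisy measurement of the endogenous regressor. With normal measurement error, the identified set for the error variance has at most two points, unless the data can be generated by a linear index model. It is a single point whenever the structural distribution function, viewed as a function of the regressor, takes three shapes that are not translates of each other. Two shapes do not suffice. For a continuous or censored outcome, any departure from a linear index at some value of the covariates identifies all partial effects. No completeness condition is used. The results extend to errors of unknown distribution under a non-vanishing condition.
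\end{abstract}

\newpage

\section{Introduction}

Control variable methods are a standard way to estimate nonlinear models with an endogenous regressor. They include the IV-Tobit and IV-Probit estimators \citep{SB86,RV88} and their nonparametric counterparts \citep{BP03,C03,IN09}.

The regressor may be endogenous because it depends on the individual's unobserved heterogeneity (structural endogeneity), or because it is mismeasured. \citet{EKZ}, henceforth EKZ, point out that partial effects depend on how much endogeneity comes from each source. They show that in IV-Probit and IV-Tobit a whole interval of measurement error variances fits the data, and they derive sharp bounds on the partial effects.

This raises a general question: when can one instrument separate the two sources? Since separation fails in a small parametric model, one might expect it to fail whenever the outcome equation and the joint distribution of the unobservables are unknown.

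This paper shows the opposite. Consider the probability that the outcome is at most $y$ when the true regressor is set to $x$ and the covariates to $w$. Each pair $(y,w)$ gives a curve in $x$. In a linear index model all these curves are translates of one monotone function. Theorem~\ref{th:main} shows that, under a large support condition and a tail condition, this is the only source of interval identification. If the curves have two different shapes, at most two error variances fit the data, and an example shows that two can. If they have three or more shapes, the error variance and the partial effects are point identified. The outcome may be binary, ordered, censored or continuous. Its dependence on the regressor need not be monotone or even continuous, and the copula of the unobservables is unrestricted. The number of shapes is itself identified.

Existing results for a regressor that is both endogenous and mismeasured mostly use outside information on the error, such as a known distribution or a second measurement \citep{SSW15,AO18}. \citet{HR17} use a control variable and specify the error distribution up to a finite-dimensional parameter. \citet{HSW16} identify ratios of partial effects. Other papers use an instrument to remove measurement error alone. \citet{S07} treats mean regressions, and \citet{DL16} extend her approach to correlated errors in the outcome and the regressor. \citet{HS08} work under completeness conditions, and \citet{EZ24} use small-error approximations. Without measurement error, the identifying power of monotone scalar heterogeneity was shown by \citet{C03}, \citet{T15} and \citet{DF15}. I am not aware of an earlier result that identifies a nonseparable structural function from one instrument and one measurement under both kinds of endogeneity. In form, Theorem~\ref{th:main} is closest to \citet{R50} and \citet{SH13}, who list the unidentified cases of errors-in-variables regressions with exogenous regressors.

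The proof uses complex analysis. If two error variances fit the data, the model with the smaller variance is a Gaussian convolution of the other, so its structural functions are entire. Scalar heterogeneity forces these functions to be reparametrizations of one another, and this turns out to be very restrictive. The factorization step adapts the construction of common right factors in \citet{ER96} and uses a theorem of \citet{P26}. The extension to unknown error distributions uses an argument of \citet{GLL22}. They obtain identification for signals with tails lighter than normal. That condition excludes the normal component, which is the difficulty here and in EKZ.

Section~\ref{sec:model} presents the model and Section~\ref{sec:analysis} the main results. Section~\ref{sec:probit} applies them to Probit and Tobit. Section~\ref{sec:relax} relaxes the distributional assumptions. The Appendix contains the proofs.

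\section{The Model}\label{sec:model}

The researcher observes an outcome $Y$, a measurement $X$ of a scalar regressor $X^*$, covariates $W$ with support $\mathcal W$, and instruments $Z$. They satisfy
\begin{equation}\label{eq:model}
Y=g(X^*,W,U^*),\qquad X^*=\pi(Z,W)+V^*,\qquad X=X^*+\varepsilon .
\end{equation}
Structural endogeneity is dependence between $U^*$ and $V^*$. For $j=(y,w)\in\R\times\mathcal W$, define the \emph{threshold function}
\[
G_j(x)=\mathrm P\big(g(x,w,U^*)\le y\big).
\]
The threshold functions give the distribution of the outcome under any intervention on $(X^*,W)$. Functions of $x$ that agree almost everywhere (a.e.) are treated as equal.

\begin{assumption}\label{as:basic}
(i) $(U^*,V^*)$, $\varepsilon$ and $(Z,W)$ are mutually independent.
(ii) $U^*$ is uniform on $(0,1)$, and $g$ is measurable, and nondecreasing and left-continuous in its last argument.
(iii) For some $K<\infty$, $\E[e^{bV^*}]\le e^{Kb^2}$ for all real $b$.
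(iv) $G_{(y,w)}(x)$ is continuous in $w\in\mathcal W$ for each $(y,x)$.
\end{assumption}

\begin{assumption}\label{as:normal}
$\varepsilon\sim N(0,\sigma_\varepsilon^2)$, with $\sigma_\varepsilon^2\ge0$ unknown.
\end{assumption}

\begin{assumption}\label{as:support}
Given $W$, the variable $Q=\pi(Z,W)$ has a density that is positive on $\R$.
\end{assumption}

Uniformity of $U^*$ is a normalization. Assumption~\ref{as:basic}(ii) implies that $g(x,w,u)\le y$ if and only if $u\le G_j(x)$. Part (iii) says that $V^*$ is centered and sub-Gaussian. It covers centered bounded variables, normals and finite mixtures of normals. Part (iv) is vacuous when $W$ takes finitely many values. Assumption~\ref{as:support} is the usual large support condition of the control variable literature. Note that $Q=\E[X|Z,W]$ is identified.

A \emph{structure} $\M$ consists of $g$, $\pi$, and the distributions of $(U^*,V^*)$ and $\varepsilon$, subject to Assumption~\ref{as:basic}. Two structures are \emph{equivalent} if they imply the same distribution of $(Y,X,Z,W)$. Let $\I$ be the set of values of $\sigma_\varepsilon^2$ over all structures with normal errors that are equivalent to the true one.

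\section{Analysis of the Model}\label{sec:analysis}

\paragraph{The Naive Estimand}
A researcher who ignores the measurement error would use $X-Q$ as a control variable and average over its distribution. In place of $G_j$, this gives
\[
\bar G_j(x)=\E[G_j(x-\varepsilon)].
\]
A convolution relation of this kind also underlies \citet{HR17}.

Call $\widetilde\M$ a \emph{smoothing} of $\M$ with variance $t>0$ if $(Y,X^*,Z,W)$ under $\widetilde\M$ is distributed as $(Y,X^*+\xi,Z,W)$ under $\M$, where $\xi\sim N(0,t)$ is independent of the other variables. A smoothing counts part of the measurement error as true variation in the regressor. Objects belonging to $\widetilde\M$ carry a tilde.

\begin{proposition}\label{pr:naive}
Under Assumptions~\ref{as:basic}--\ref{as:support}, every $\bar G_j$ is identified. If two equivalent structures have different error variances, the one with the smaller variance is a smoothing of the other.
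\end{proposition}

\paragraph{Shapes}
Let $J$ be the set of $j$ for which $\bar G_j$ is not constant. Say that $j,k\in J$ have the same \emph{shape} if $G_k=G_j(\cdot+m)$ for some $m\in\R$. Let $\nu$ be the number of shapes, possibly infinite. Gaussian convolution is injective and commutes with translation, so $\nu$ can be computed from the naive estimands $\bar G_j$.

Two threshold functions can be compared only if they involve common values of $U^*$. For $j\in J$ let $R_j$ be the open interval $(\operatorname{ess\,inf}\bar G_j,\operatorname{ess\,sup}\bar G_j)$. Call $J'\subset J$ \emph{linked} if $\bigcup_{j\in J'}R_j$ is an interval. Any two elements of a linked set are joined by a finite chain in which consecutive intervals overlap.

\begin{assumption}\label{as:link}
$J$ is nonempty and linked. For $j\notin J$, $\bar G_j$ equals $0$ or $1$.
\end{assumption}

This is a condition on observables. The set $J$ is linked, for example, when each $\bar G_j$, $j\in J$, ranges over $(0,1)$, as in Probit and Tobit.

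A structure has a \emph{linear index} if there is a monotone function $G$ such that $G_j=G(\cdot-m_j)$ for all $j\in J$. Under Assumption~\ref{as:link}, this means that, given $W$, the outcome is a monotone function of $X^*+U^\circ$ for some (possibly infinite) transformation $U^\circ$ of $U^*$.

\paragraph{The Identified Set}

\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{as:basic}--\ref{as:link} hold.
\begin{enumerate}
\item[(a)] If $\nu\ge3$, or if some $\bar G_j$ is not monotone, then $\I$ is a single point.
\item[(b)] If $\nu=2$, then $\I$ has at most two points.
\item[(c)] If $\nu=1$, then all points of $\I$, with at most one exception, belong to linear index structures. If $\sigma^2\in\I$ belongs to a linear index structure, then $[0,\sigma^2]\subset\I$.
\end{enumerate}
In particular, $\I$ has more than two points if and only if the data can be generated by a linear index structure with $\sigma_\varepsilon^2>0$.
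\end{theorem}

When the outcome has a continuous component, the intermediate cases disappear.

\begin{corollary}\label{co:cont}
Suppose Assumptions~\ref{as:basic}--\ref{as:support} hold, and fix $w\in\mathcal W$. Let $\mathcal Y$ be an interval with $\mathcal Y\times\{w\}\subset J$. Suppose $G_{(y,w)}(x)$ is continuous in $y\in\mathcal Y$ for each $x$, and the functions $G_{(y,w)}$, $y\in\mathcal Y$, are not all equal. Then $\I$ is a single point unless these functions are translates of one monotone function.
\end{corollary}

For intuition, suppose the $G_j$ are strictly decreasing from $1$ to $0$. Let $S_j=G_j^{-1}(U^*)$ be the value of the regressor at which an individual crosses threshold $j$. Because heterogeneity is scalar, the pairs $(S_j,V^*)$ all have the same copula. The data reveal the distribution of $(S_j+\varepsilon,V^*+\varepsilon)$ for each $j$. If the $S_j$ differ only by constants, adding noise changes all the copulas in the same way, and the noise can pass for heterogeneity. Otherwise one expects the copulas to move apart. The difficulty is to exclude coincidences when both the copula and the $G_j$ are arbitrary. The next proposition does this.

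\begin{proposition}\label{pr:pair}
Suppose Assumptions~\ref{as:basic} and~\ref{as:support} hold, $\widetilde\M$ is equivalent to $\M$ and is a smoothing of it, and $J'\subset J$ is linked. Then:
\begin{enumerate}
\item[(i)] every $\widetilde G_j$ is monotone;
\item[(ii)] for $j,k\in J'$ there are $\beta\notin\{0,-1\}$ and $m\in\R$ with $\widetilde G_k(x)=\widetilde G_j(\beta x+m)$;
\item[(iii)] $J'$ contains at most two shapes;
\item[(iv)] if $J'$ contains two shapes, $\M$ is not a smoothing of a third equivalent structure.
\end{enumerate}
\end{proposition}

\paragraph{Partial Effects and Other Counterfactuals}
Each value in $\I$ determines every $G_j$ by deconvolution of $\bar G_j$. It therefore determines the average and quantile structural functions and, where they exist, their derivatives. It also determines the distribution of $(X^*,W)$, and hence the average partial effects. All these objects are point identified in case (a) of Theorem~\ref{th:main} and take at most two values in case (b).

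Some restriction on heterogeneity is needed for these conclusions. If $U^*$ could be a vector, any normal component of $\varepsilon$ could be appended to it, and $\I$ would always contain $[0,\sigma_\varepsilon^2]$.

\section{Probit and Tobit}\label{sec:probit}

In this section $U^\circ$ has a continuous and strictly increasing distribution function on $\R$. The functional forms describe only the true structure. The researcher need not know them.

The models of EKZ have $Y=m(\theta_1X^*+\theta_2'W+U^\circ)$, with $m(s)=1\{s>0\}$ or $m(s)=\max(s,0)$. For $\theta_1\ne0$ they have a linear index and fall under Theorem~\ref{th:main}(c). Small changes to the specification give point identification.

\paragraph{Nonlinear Terms}
Let $Y=\max(h(X^*)+U^\circ,0)$, with $h$ continuous and nonconstant. The threshold functions for $y\ge0$ are translates of a monotone function only if $h$ is monotone and $h(x-m_y)=h(x)-y$ for some constants $m_y$. Then $m_y$ is additive and monotone in $y$, so $h$ is affine. By Corollary~\ref{co:cont}, every non-affine $h$ gives point identification. In a Probit with a quadratic term in $X^*$, the naive estimand is not monotone, and Theorem~\ref{th:main}(a) applies.

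\paragraph{Interactions}
Let $Y=1\{\theta(W)X^*+\alpha(W)+U^\circ>0\}$, with $\theta(W)\ne0$. Here $\nu$ is the number of distinct slopes, so three slopes give point identification.

Two slopes need not. Let $W$ be binary, $\alpha=0$, and $(U^\circ,V^*)$ centered bivariate normal with $\operatorname{Var}(U^\circ)=1$. The following structures are equivalent:
\[
\begin{array}{c|ccccc}
 & \theta(0) & \theta(1) & \operatorname{Cov}(U^\circ,V^*) & \operatorname{Var}(V^*) & \sigma_\varepsilon^2\\ \hline
\M & 4/3 & 3/4 & -1 & 2 & 1\\
\widetilde\M & 4/5 & 3/5 & -7/5 & 3 & 0
\end{array}
\]
Indeed, under $\M$ we have $Y=1\{\theta X+U^\circ-\theta\varepsilon>0\}$, where $U^\circ-\theta\varepsilon$ has standard deviation $5/3$ or $5/4$. Dividing by it gives slopes $4/5$ and $3/5$, and covariance $-7/5$ with $V^*+\varepsilon$ in both groups. Thus the bound in Theorem~\ref{th:main}(b) is attained, and the number three in part (a) cannot be lowered.

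\section{Relaxing Distributional Assumptions}\label{sec:relax}

\paragraph{Unknown Error Distribution}
Assumption~\ref{as:normal} can be replaced by the following.

\begin{assumption}\label{as:nonzero}
$\E[\varepsilon]=0$. For each $c\in\C$, $\E[e^{cV^*}|Y,Z,W]$ is not almost surely zero.
\end{assumption}

This is a version of condition H2 of \citet{GLL22}. It fails only if almost all the conditional moment generating functions of $V^*$ share a complex zero. It holds, for example, whenever $V^*$ is normal, whatever its copula with $U^*$. The error may be discrete or heavy-tailed, and its characteristic function may have zeros.

\begin{theorem}\label{th:free}
Consider the structures that satisfy Assumption~\ref{as:nonzero} in place of Assumption~\ref{as:normal}, and let $\I$ be the identified set for the distribution of $\varepsilon$. Then Theorem~\ref{th:main}(a), (b), the first statement of (c), and Corollary~\ref{co:cont} continue to hold. Each element of $\I$ determines every $G_j$ and the distribution of $(Y,X^*,Z,W)$.
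\end{theorem}

Assumption~\ref{as:nonzero} cannot simply be dropped. Let $S$ and $V^*$ be standard normal, and let $\varepsilon=\pm1$ with equal probabilities. Define $Y$ by $X^*=\psi_Y(S)$, where
\[
\psi_y(s)=s+y+\tfrac1{10}\sin(y)\sin(2\pi s).
\]
This function increases in both $y$ and $s$, and the model has infinitely many shapes. Yet $X=\psi_Y(S+\varepsilon)$, so a structure with no measurement error is equivalent to it. That structure violates Assumption~\ref{as:nonzero} at the zeros of $\cosh c$.

\paragraph{Instruments with Small Support}
Suppose that in every admissible structure $V^*=V^\circ+\xi$, where $\xi$ is a nondegenerate normal variable of unknown variance, independent of $(U^*,V^\circ)$. Then $\E[1\{Y\le y\}e^{i\omega X}|Q=q,W=w]$ is a Gaussian convolution in $q$, and hence is real analytic. If the support of $Q$ given $W$ has an accumulation point, equivalent structures therefore agree at every $q\in\R$. They would remain equivalent if $Q$ had a positive density. Thus the upper bounds on the size of $\I$ hold without Assumption~\ref{as:support}.

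\section{Conclusion}

In triangular models with monotone scalar heterogeneity, one instrument can correct for structural endogeneity and classical measurement error at the same time. The interval of observationally equivalent models found by EKZ is specific to the linear index. The naive control variable estimands show whether a given application is in that case. This paper concerns identification only. Estimation involves deconvolution, and identification can be expected to be weak near a linear index, where bounds such as those of EKZ remain useful.

\appendix
\numberwithin{equation}{section}
\section{Appendix}

Let $\phi_t$ be the $N(0,t)$ density and $\Phi$ the standard normal distribution function. For bounded $f$ on $\R$ and $z\in\C$, write $(f*\phi_t)(z)=\int f(x)\phi_t(z-x)dx$, and set $f*\phi_0=f$. For entire $f$, write $\|f\|_\eta=\sup_{x\in\R}|f(x+i\eta)|$. A strip always means a horizontal strip of finite width. We use three facts about Gaussian convolution.

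\begin{enumerate}
\item[(G1)] For bounded $f$, $f*\phi_t$ is entire and $\|f*\phi_t\|_\eta\le e^{\eta^2/2t}\sup|f|$. It determines $f$ a.e. For real $\beta\ne0$ and $m$, $f(\beta\cdot+m)*\phi_t=(f*\phi_{\beta^2t})(\beta\cdot+m)$.
\item[(G2)] If $f$ is entire and bounded on strips, shifting the contour gives $\|f*\phi_t\|_\eta\le e^{s^2/2t}\|f\|_{\eta+s}$ for all real $s$.
\item[(G3)] Let $k$ be entire with $\|k\|_\eta\le Ce^{\eta^2/2t'}$, where $t'>t$. Then $\alpha(z)=\int k(z+is)\phi_t(s)ds$ is entire, $\|\alpha\|_\eta\le C(1-t/t')^{-1/2}e^{\eta^2/2(t'-t)}$, and $\alpha*\phi_t=k$. The last equality is the mean value property, since $\phi_t(r)\phi_t(s)$ is rotation invariant.
\end{enumerate}

\subsection{Proof of Proposition~\ref{pr:naive}}

For $b\in\C$ and $u\in[0,1]$ let
\[
F_b(u)=\E[1\{U^*\le u\}e^{bV^*}].
\]
Then $F_b$ is continuous, $F_0(u)=u$, $|F_b|\le e^{K(\operatorname{Re}b)^2}$, and $F_b$ is strictly increasing for real $b$. Let $\psi$ be continuous with compact support, and let $\xi$ be independent of $(U^*,V^*,Z,W)$. Suppose that $b=0$ or that $\xi$ is normal, possibly degenerate. Fubini's theorem and the substitution $x=q+V^*+\xi$ give
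\begin{multline}\label{eq:basic}
\int\E\big[1\{Y\le y\}\psi(X^*+\xi)e^{b(X^*+\xi-q)}\,\big|\,Q=q,W=w\big]dq\\
=\int\psi(x)\,\E\big[e^{b\xi}F_b(G_j(x-\xi))\big]dx .
\end{multline}
By Assumption~\ref{as:support}, the distribution of $(Y,X^*+\xi,Z,W)$ determines the left side for almost every $w$. The right side is continuous in $w$, so it is determined for every $w\in\mathcal W$. Taking $\xi=\varepsilon$ and $b=0$ identifies $\bar G_j$. This does not use normality of $\varepsilon$.

The characteristic function of $(Y,X,Z,W)$ is that of $(Y,X^*,Z,W)$ times that of $\varepsilon$. Dividing by the characteristic function of the smaller error proves the second claim. \eop

\subsection{Lemmas on Entire Functions}

Besides the uniformization, three-lines and Phragm\'en--Lindel\"of theorems, we use the following classical results. The first is due to \citet{P26}. For the others see \citet[Chapter~8]{T39}.

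\begin{itemize}
\item \emph{P\'olya.} If $B$ and $h$ are nonconstant entire functions, $h$ is not a polynomial, and $B\circ h$ has finite order, then $B$ has order zero.
\item \emph{Wiman.} If $B$ is nonconstant and entire of order less than $1/2$, then $\min_{|z|=r}|B(z)|$ is unbounded as $r\to\infty$.
\item \emph{Schottky.} There is a constant $K_0$ such that every holomorphic $k$ on the unit disc that omits $0$ and $1$ and has $|k(0)|\le2$ satisfies $|k(z)|\le K_0$ for $|z|\le1/2$.
\end{itemize}

Call a family $f=(f^b)_{b\in\C}$ \emph{regular} if $f^b(z)$ is entire in $(z,b)$ and real for real $(z,b)$, $f^0$ is nonconstant, and for some $C$
\[
\|f^b\|_\eta\le Ce^{C(\eta^2+|b|^2)}\qquad\text{for all }b,\eta.
\]
Call a family of entire functions \emph{balanced} if there is $\delta\ge0$, not depending on $b$, such that
\[
\|f^b\|_{-\eta}\le\sup_{|r|\le\delta}\|f^b\|_{\eta+r}\qquad\text{for all }b\in\C,\ \eta\in\R .
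\]
Call it \emph{symmetric} if $f^b(z)=f^b(2m-z)$ for some real $m$ and all $b,z$. A symmetric family is balanced, with $\delta=0$.

Lemma~\ref{le:rigid} shows that a nonlinear reparametrization forces balance. Lemma~\ref{le:incomp} shows that balance cannot hold both before and after smoothing. Lemma~\ref{le:deconv} supplies the regularity needed to combine the two.

\begin{lemma}\label{le:rigid}
Let $f_1,f_2$ be regular, and let $\chi$ be a nonconstant real analytic function on an open interval $I$. Suppose $f_2^b=f_1^b\circ\chi$ on $I$ for all $b$. Then $\chi$ is affine, or one of the families is symmetric, or both are balanced.
\end{lemma}

\noindent\emph{Proof.} \emph{Step 1: factorization.} We construct entire functions $B^b$, and nonconstant entire functions $h_1,h_2$ that are real on $\R$, such that
\begin{equation}\label{eq:factor}
f_\ell^b=B^b\circ h_\ell\quad(\ell=1,2),\qquad h_2=h_1\circ\chi\ \text{ on }I.
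\end{equation}
Call a family $\gamma=(\gamma^b)_{b\in\C}$ of holomorphic functions on a common open disc a \emph{chart} if $\gamma^0$ is nonconstant and $\omega\mapsto(\gamma^b(\omega))_b$ is injective. Charts have two properties.

(P1) \emph{A holomorphic family $p$ with $p^0$ nonconstant is locally of the form $\gamma\circ\lambda$, with $\gamma$ a chart and $\lambda$ holomorphic.} Choose a local coordinate in which $p^0=c+\zeta^n$. Let $d$ be the greatest common divisor of all positive exponents in the Taylor series of all the $p^b$, and write $p(\zeta)=\gamma(\zeta^d)$. If $\gamma(\omega)=\gamma(\omega')$, then $\omega'=\theta\omega$ with $\theta^{n/d}=1$. For each such $\theta\ne1$, the choice of $d$ gives a $b$ with $\gamma^b(\theta\omega)\not\equiv\gamma^b(\omega)$. These two functions then differ throughout a punctured disc. There are finitely many $\theta$, so $\gamma$ is injective near $0$.

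(P2) \emph{Let $\gamma,\gamma'$ be charts and $\omega,\omega'$ points of their discs. Suppose $\gamma(\omega_n)=\gamma'(\omega_n')$, where $\omega_n\to\omega$, $\omega_n'\to\omega'$ and $\omega_n\ne\omega$. Then $\gamma'=\gamma\circ\tau$ near $\omega'$ for a local biholomorphism $\tau$ with $\tau(\omega')=\omega$.} Choose coordinates centered at $\omega$ and $\omega'$ in which $\gamma^0=c+\zeta^m$ and $\gamma'^{\,0}=c+\zeta^{m'}$. Write $\omega_n'=\sigma_n^m$. Along a subsequence, $\omega_n=\theta\sigma_n^{m'}$ for a fixed $m$th root of unity $\theta$. By the identity theorem, $\gamma(\theta\sigma^{m'})=\gamma'(\sigma^m)$ for all small $\sigma$. Away from $0$, the left side is $m'$-to-one and the right side is $m$-to-one. Hence $m=m'$ and $\gamma'(\zeta)=\gamma(\theta\zeta)$.

Glue the discs of all charts, identifying $(\gamma,\omega)$ with $(\gamma',\omega')$ whenever the conclusion of (P2) holds. Each disc embeds as an open set, and the transition maps are holomorphic. By (P2) the resulting space is Hausdorff, so its components are Riemann surfaces. The $\gamma^b$ define holomorphic functions $B^b$ on it.

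By (P1), locally $f_\ell=\gamma\circ\lambda$. Let $h_\ell(z)$ be the class of $(\gamma,\lambda(z))$. By (P2), this class does not depend on the factorization. We obtain nonconstant holomorphic maps $h_\ell$ on $\C$ with $f^b_\ell=B^b\circ h_\ell$. The identity $f_2=f_1\circ\chi$ extends to a complex neighborhood of $I$, so $h_2=h_1\circ\chi$ on $I$. In particular, both maps take values in one component $\Sigma$.

For a chart $\gamma$, the formula $\gamma_*^b(\omega)=\overline{\gamma^{\bar b}(\bar\omega)}$ defines another chart. The map $(\gamma,\omega)\mapsto(\gamma_*,\bar\omega)$ induces an antiholomorphic involution $\iota$. Since $f_\ell$ is real for real arguments, $\iota(h_\ell(z))=h_\ell(\bar z)$, so $\iota$ preserves $\Sigma$.

The universal cover of $\Sigma$ is not the sphere, because $B^0$ is nonconstant. It is not the disc, by Liouville's theorem applied to a lift of $h_1$. So it is $\C$. Pull back $B^b$ to $\C$, and lift $h_1,h_2$ so that $h_2=h_1\circ\chi$ still holds on $I$. Lift $\iota$ so that it fixes the lifted point $h_1(0)$. By uniqueness of lifts, $\iota(h_\ell(z))=h_\ell(\bar z)$ holds for $\ell=1$, and then for $\ell=2$. The lifted $\iota$ is an antiholomorphic bijection of $\C$ with more than one fixed point, so its fixed set is a line. An affine change of coordinate makes this line $\R$. This proves \eqref{eq:factor}.

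\emph{Step 2: $h_\ell$ is not a polynomial of degree $n\ge3$.} Suppose it is, and put $f=f_\ell^0$. Near infinity, $h_\ell=c\varphi^n$ with $\varphi(z)=z+O(1)$ conformal. So for each $n$th root of unity $\theta$ and each large $z$, there is $z'=\theta z+O(1)$ with $f(z')=f(z)$. Since $f$ is bounded on strips, it is bounded on every line $\theta^{-1}\R$. If $n\ne4$, these lines cut the plane into sectors of opening less than $\pi/2$. As $f$ has order at most two, it is bounded by the Phragm\'en--Lindel\"of theorem.

If $n=4$, the sectors are the quadrants. In the first quadrant consider $f(z)e^{i\epsilon z^2}$ with $\epsilon>0$. Its modulus at $x+i\eta$ is at most $Ce^{C\eta^2-2\epsilon x\eta}$, so it is bounded on the ray $\eta=\epsilon x/C$ as well as on the axes. It is therefore bounded on the two subsectors, and hence bounded on the quadrant by the supremum of $|f|$ on the axes. Let $\epsilon\to0$, and treat the other quadrants in the same way with the appropriate sign of $\epsilon$. In all cases $f$ is bounded, and hence constant, a contradiction.

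\emph{Step 3: the remaining cases.} If $h_\ell$ is quadratic, $f_\ell$ is symmetric. If $h_1$ and $h_2$ are both affine, so is $\chi$. Otherwise one of them is transcendental, and $B^0$ has order zero by P\'olya's theorem. Let $h$ be either $h_1$ or $h_2$. The image of a strip under $h$ is a connected set on which $B^0$ is bounded. By Wiman's theorem, this image is bounded.

Thus $\mu(\eta)=\|h\|_\eta$ is finite. It is even because $h$ is real, log-convex by the three-lines theorem, and unbounded by Liouville's theorem. Choose $L>0$ with $\mu(L)>(1+3K_0)\mu(0)$. Fix $\eta\ge0$ and write $\mu=\mu(\eta)$. Log-convexity gives $\mu(\eta+L)>(1+3K_0)\mu$. So there is $z_0$ with $\operatorname{Im}z_0=\eta$ and $|h(z_0+iL)|>(1+3K_0)\mu$. Let $D$ be the disc with center $z_0$ and radius $2L$.

Then $h(D)$ contains the circle of radius $\mu$ or the circle of radius $2\mu$ about the origin. Otherwise $h$ omits on $D$ values $w_1,w_2$ with $|w_1|=\mu$ and $|w_2|=2\mu$. Schottky's theorem for $(h-w_1)/(w_2-w_1)$ would then give $|h(z_0+iL)|\le\mu+3K_0\mu$. By the maximum principle, for every $b$,
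\[
\|B^b\circ h\|_{-\eta}\le\max_{|w|\le\mu}|B^b(w)|\le\sup_D|B^b\circ h|\le\sup_{|r|\le2L}\|B^b\circ h\|_{\eta+r}.
\]
For $\eta<0$ use the conjugate disc. Hence both families are balanced. \eop

\begin{lemma}\label{le:incomp}
Let $f$ be regular, and let
\[
p^b(z)=c(b)\,(f^b*\phi_\tau)(\beta z+m-\gamma b),
\]
where $c(b)\ne0$, $\tau\ge0$, and $\beta,m,\gamma$ are real with $\beta\gamma\ne0$. Then $f$ and $p$ are not both balanced.
\end{lemma}

\noindent\emph{Proof.} Balance is preserved by real affine changes of $z$ and by nonzero factors $c(b)$. So take $c=1$, $\beta=1$, $m=0$, and suppose both families are balanced with constant $\delta$. Let $T\ge2\delta+1$ and $b=iT/\gamma$, and put $k=f^b*\phi_\tau$. Then $\|p^b\|_\eta=\|k\|_{\eta-T}$.

Suppose first that $\tau>0$. Use in turn the balance of $p$, (G2), and the balance of $f$. For all real $\eta$ and $s'$,
\begin{equation}\label{eq:chain}
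\|k\|_\eta\le\sup_{|r|\le\delta}\|k\|_{-\eta-2T+r}\le e^{s'^2/2\tau}\sup_{|r|\le2\delta}\|f^b\|_{\eta+2T-s'+r}.
\end{equation}
Minimizing over $s$ in (G2) gives $\|k\|_\eta\le C_be^{\eta^2/(2\tau+1/C)}$. By (G3) and (G1), $f^b(z)=\int k(z+is)\phi_\tau(s)ds$. Bound $\|k\|_{\eta+s}$ by \eqref{eq:chain} with $s'=\operatorname{sign}(s)\max(|s|-1,0)$. Since $|s-s'|\le1$,
\begin{equation}\label{eq:shift}
\|f^b\|_\eta\le C_\tau\sup_{T\le r\le3T}\|f^b\|_{\eta+r},\qquad C_\tau=\int e^{s'^2/2\tau}\phi_\tau(s)ds\in[1,\infty).
\end{equation}
If $\tau=0$, the two balance inequalities give \eqref{eq:shift} directly, with $C_0=1$.

The constant $C_\tau$ does not depend on $T$. By \eqref{eq:shift}, the supremum of $\|f^b\|_\eta$ over $\eta\in[-nT,3T]$ grows by at most the factor $C_\tau$ when $n$ increases by one. Hence
\[
\|f^b\|_\eta=O\big(e^{|\eta|(\log C_\tau)/T}\big)\qquad\text{as }\eta\to-\infty.
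\]
Let $\rho$ be smooth with compact support in $(\omega_0,\infty)$, where $\omega_0>0$, and put $\psi(z)=\int e^{-i\omega z}\rho(\omega)d\omega$. Integration by parts gives $|\psi(x+i\eta)|\le C'e^{-\omega_0|\eta|}/(1+x^2)$ for $\eta\le0$. If also $T>(\log C_\tau)/\omega_0$, moving the contour downward gives $\int_\R f^b\psi=0$.

This integral is entire in $b$ and vanishes on a half-line, so it vanishes at $b=0$. Thus the distributional Fourier transform of $f^0$ vanishes on $(0,\infty)$. Since $f^0$ is real, it also vanishes on $(-\infty,0)$. So $f^0$ is a polynomial that is bounded on $\R$, and hence constant, a contradiction. \eop

\begin{lemma}\label{le:deconv}
Let $a^b=F_b\circ G$, where $G:\R\to[0,1]$ is measurable and not a.e.\ constant. For $t>0$ let $A^b(z)=e^{tb^2/2}(a^b*\phi_t)(z-tb)$. Then $A$ is regular. If $A$ is balanced, then $a$ agrees a.e.\ with a regular family.
\end{lemma}

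\noindent\emph{Proof.} By dominated convergence $A$ is entire in $(z,b)$. By (G1), $A^0$ is nonconstant and
\[
\log\|A^b\|_\eta\le(K+t/2)|b|^2+\eta^2/2t-\eta\operatorname{Im}b .
\]
So $A$ is regular. Suppose it is balanced. When $\eta\operatorname{Im}b<0$, balance allows us to apply this bound on the lines within distance $\delta$ of $\operatorname{Im}z=-\eta$. Hence, for some $K_1$ and all $x,\eta,b$,
\[
\log|A^b(x+i\eta)|\le\eta^2/2t+K_1(1+|\eta|+|b|^2)-|\eta|\,|\operatorname{Im}b| .
\]
The left side is subharmonic in $b$. On the circle of radius $r$ about $b$, the mean of $|\cdot|^2$ is $|b|^2+r^2$, and the mean of $|\operatorname{Im}\cdot|$ is at least $2r/\pi$. Taking $r=|\eta|/(\pi K_1)$ gives
\[
\log\|A^b\|_\eta\le\frac{\eta^2}{2t}-\frac{\eta^2}{\pi^2K_1}+K_1(1+|\eta|+|b|^2)\le\frac{\eta^2}{2t'}+K_2(1+|b|^2)
\]
for some $t'>t$ and $K_2$. By (G3), $\alpha^b(z)=\int A^b(z+is)\phi_t(s)ds$ is a regular family with $\alpha^b*\phi_t=A^b$. By (G1), $a^b(x)=e^{-tb^2/2}\alpha^b(x+tb)$ a.e., and the right side is regular. \eop

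\subsection{Proof of Proposition~\ref{pr:pair}}

Let $t>0$ be the variance of the smoothing. Apply \eqref{eq:basic} to $\M$ with $\xi\sim N(0,t)$ and to $\widetilde\M$ with $\xi=0$. For all $j$ and $b$,
\begin{equation}\label{eq:key}
\widetilde F_b\circ\widetilde G_j=A_j^b\ \text{ a.e.},\qquad\text{where}\quad A_j^b(z)=e^{tb^2/2}(a_j^b*\phi_t)(z-tb),\quad a_j^b=F_b\circ G_j.
\end{equation}
In particular $\widetilde G_j=G_j*\phi_t$, so the two structures have the same partition into shapes. Consider only those $j$ for which $G_j$ is nonconstant, and take $\widetilde G_j=A_j^0$. Each $A_j$ is regular, and by continuity $A_j^b=\widetilde F_b\circ A_j^0$ everywhere on $\R$. Whenever $a_j$ has a regular version we use it, and then $a_j^b=F_b\circ a_j^0$ everywhere on $\R$.

The next two observations apply to the families $A_j$ and, separately, to those families $a_j$ that are regular.

(O1) \emph{If $f^0$ is not monotone on $\R$, then $f$ is balanced.} Near a local extremum $x_0$ there is a real analytic coordinate $\zeta$ with $f^0=c\pm\zeta^{2n}$. Let $\chi$ be the map $\zeta\mapsto-\zeta$. Since $f^b$ is a function of $f^0$, we have $f^b\circ\chi=f^b$. If $\chi$ is affine, it is the reflection about $x_0$, and $f$ is symmetric. So each alternative in Lemma~\ref{le:rigid} implies balance.

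(O2) \emph{Suppose the ranges of $f_j^0$ and $f_k^0$ on $\R$ share an open interval. Then $f_k^b(z)=f_j^b(\beta z+m)$ for some real $\beta\ne0$ and $m$ and all $b,z$, or one family is symmetric, or both are balanced.} Choose a value in that interval that is not a critical value of $f_j^0$. Apply Lemma~\ref{le:rigid} with $\chi=(f_j^0)^{-1}\circ f_k^0$, using a local inverse.

When $a_j$ is regular, the range of $a_j^0$ contains that of $A_j^0$. So overlap for the $A_j$ implies overlap for the $a_j$.

\medskip\noindent\emph{Part (i).} Suppose $\widetilde G_j$ is not monotone. Then neither is $G_j$. By (O1), $A_j$ is balanced, so $a_j$ is regular by Lemma~\ref{le:deconv}. By (O1) again, $a_j$ is balanced. This contradicts Lemma~\ref{le:incomp} with $\tau=\gamma=t$.

Being analytic and nonconstant, $\widetilde G_j$ is therefore strictly monotone. So is $A_j^b$ for real $b$. It follows that neither $A_j$ nor $a_j$ is symmetric.

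\medskip\noindent\emph{Part (ii).} Since $\bar G_j$ is an average of translates of $\widetilde G_j$, the range of $\widetilde G_j$ contains $R_j$. Affine relations compose along a chain, so we may assume that $R_j$ and $R_k$ overlap. By (O2), either $A_j$ and $A_k$ are affinely related or both are balanced.

In the second case, $a_j$ and $a_k$ are regular by Lemma~\ref{le:deconv}, and neither is balanced by Lemma~\ref{le:incomp}. By (O2), $a_k^b(z)=a_j^b(\beta z+m)$. Exchanging $j$ and $k$ if necessary, assume $|\beta|\ge1$. Then \eqref{eq:key} and (G1) give
\[
A_k^b(z)=\big(A_j^b*\phi_{(\beta^2-1)t}\big)\big(\beta z+m-(\beta-1)tb\big).
\]
Lemma~\ref{le:incomp} forces $\beta=1$, so $A_k$ is a translate of $A_j$. Thus for all $j,k\in J'$ there are $\beta\ne0$ and $m$ with
\begin{equation}\label{eq:affine}
A_k^b(z)=A_j^b(\beta z+m)\qquad\text{for all }b,z.
\end{equation}
By strict monotonicity $\beta$ is unique, and $\beta=1$ exactly when $j$ and $k$ have the same shape.

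By \eqref{eq:key}, equation \eqref{eq:affine} says that $(a_k^b*\phi_t)(z)=(a_j^b*\phi_t)(\beta z+m-(1-\beta)tb)$. Suppose $\beta=-1$. For real $b$, (G1) gives $a_k^b(x)=a_j^b(m-x-2tb)$ a.e. The case $b=0$ gives $G_k(x)=G_j(m-x)$, and hence $a_k^b(x)=a_j^b(m-x)$ a.e. So $a_j^b$ has period $2tb$, and so does $A_j^b$. For $b\ne0$ this contradicts strict monotonicity, which proves (ii).

If $|\beta|<1$, the same identity and (G1) give
\begin{equation}\label{eq:lower}
a_k^b(z)=\big(a_j^b*\phi_{(1-\beta^2)t}\big)\big(\beta z+m-(1-\beta)tb\big).
\end{equation}
In particular, $a_k$ is then regular. The remaining parts use two claims.

\medskip\noindent\emph{Claim 1. Suppose \eqref{eq:affine} holds with $|\beta|<1$, $a_j$ is regular, and $a_k^b(z)=a_j^b(\beta'z+m')$ for all $b,z$, where $\beta'\ne0$. Then there are real constants $\kappa$, $x_\ell$ and $s_\ell\ne0$, and functions $c_0$ and $c_1$, with $c_1$ nowhere zero, such that}
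\begin{equation}\label{eq:gauss}
A_\ell^b(x)=c_0(b)+c_1(b)\,\Phi\Big(\frac{x-x_\ell}{s_\ell}-\kappa b\Big)\qquad\text{for all }\ell\in J'\text{ and real }x,b.
\end{equation}

Fix a real $b$, and write $a=a_j^b$, $\tau=(1-\beta^2)t$ and $\lambda=\beta/\beta'$. By \eqref{eq:lower},
\[
a(x)=(a*\phi_\tau)(\lambda x+c),\qquad c=m-\lambda m'-(1-\beta)tb .
\]
The derivative $a'$ is bounded on $\R$ by Cauchy's estimate, and it is not identically zero. Since $\sup|a'|\le|\lambda|\sup|a'|$, we have $|\lambda|\ge1$.

The function $a*\phi_t$ is bounded and strictly monotone, so $a'*\phi_t$ is integrable with nonzero integral. Hence the distributional Fourier transform $H(\omega)=\int e^{i\omega x}a'(x)dx$ is a continuous function with $H(0)\ne0$. It satisfies
\[
H(\omega)=\operatorname{sign}(\lambda)\,e^{-ic\omega/\lambda-\tau\omega^2/2\lambda^2}H(\omega/\lambda).
\]
Setting $\omega=0$ gives $\lambda>0$. Taking moduli near $\omega=0$ excludes $\lambda=1$. So $\lambda>1$, and iteration gives
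\[
H(\omega)=H(0)\exp\Big(-\frac{ic\omega}{\lambda-1}-\frac{\tau\omega^2}{2(\lambda^2-1)}\Big).
\]
Thus $a'$ is a nonzero multiple of a normal density whose mean is affine in $b$ and whose variance does not depend on $b$. By \eqref{eq:key}, the same is true of $(A_j^b)'$. This gives \eqref{eq:gauss} for $\ell=j$, and \eqref{eq:affine} extends it to all $\ell\in J'$.

\medskip\noindent\emph{Claim 2. If \eqref{eq:gauss} holds, there are real numbers $\kappa'$ and $r_\ell$ such that}
\begin{equation}\label{eq:conic}
s_\ell^2-r_\ell^2=t,\qquad\kappa s_\ell-\kappa'r_\ell=t\qquad\text{for all }\ell\in J'.
\end{equation}

Put $d_\ell=\kappa s_\ell-t$. By \eqref{eq:key},
\[
(a_\ell^b*\phi_t)(x)=e^{-tb^2/2}\Big[c_0(b)+c_1(b)\,\Phi\Big(\frac{x-x_\ell-d_\ell b}{s_\ell}\Big)\Big].
\]
If $s_\ell^2<t$, then by (G1) the continuous function $a_\ell^b*\phi_{t-s_\ell^2}$ would be a nonconstant step function. So we can set $r_\ell=\operatorname{sign}(s_\ell)(s_\ell^2-t)^{1/2}$. By (G1), $a_\ell^b$ equals the right side of the last display with $r_\ell$ in place of $s_\ell$. When $r_\ell=0$, this means a step at $x_\ell+d_\ell b$.

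Now use $a_\ell^b=F_b\circ a_\ell^0$. If $r_\ell\ne0$, then for all real $\zeta$ and $b$,
\[
F_b\big(c_0(0)+c_1(0)\Phi(\zeta)\big)=e^{-tb^2/2}\big[c_0(b)+c_1(b)\Phi(\zeta-b\,d_\ell/r_\ell)\big].
\]
The left side does not depend on $\ell$, so these ratios $d_\ell/r_\ell$ have a common value $\kappa'$. If there is no such $\ell$, put $\kappa'=0$. If $r_\ell=0$, then $a_\ell^b$ can jump only at $x_\ell$, so $d_\ell=0$. In all cases $d_\ell=\kappa'r_\ell$, which proves the claim.

\medskip\noindent\emph{Part (iii).} Suppose three elements of $J'$, labelled $1,2,3$, have different shapes. By (ii), no two are related by a slope of modulus one. So we may order them so that \eqref{eq:affine} holds with $|\beta|<1$ for $(j,k)=(1,2)$ and for $(j,k)=(2,3)$.

By \eqref{eq:lower}, $a_2$ and $a_3$ are regular. By \eqref{eq:lower} for $(2,3)$ and Lemma~\ref{le:incomp}, they are not both balanced. Neither is symmetric. By (O2) they are affinely related, so Claims 1 and 2 apply. The numbers $s_1,s_2,s_3$ are distinct because the shapes differ. By \eqref{eq:conic}, the three points $(s_\ell,r_\ell)$ lie on a line and on the hyperbola $s^2-r^2=t$. This is impossible for $t>0$.

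\medskip\noindent\emph{Part (iv).} Let $j,k\in J'$ have different shapes, ordered so that $|\beta|<1$ in \eqref{eq:affine}. Suppose $\M$ is a smoothing of an equivalent structure $\M'$. Apply \eqref{eq:key} and \eqref{eq:affine} to the pair $(\M',\M)$. They show that $a_j$ and $a_k$ are regular and affinely related. So \eqref{eq:gauss} holds by Claim 1, and $s_j^2\ne s_k^2$ because $|\beta|\ne1$.

The structure $\widetilde\M$ is also a smoothing of $\M'$, with some variance $t'>t$. Apply Claim 2 to both smoothings and eliminate $\kappa'$. This shows that
\[
(\kappa s_j-v)^2(s_k^2-v)=(\kappa s_k-v)^2(s_j^2-v)
\]
for $v=t$ and $v=t'$. The equality also holds for $v=0$. The difference of the two sides has degree at most two in $v$, so they are the same polynomial. Its only root of odd multiplicity is $s_k^2$ according to the left side and $s_j^2$ according to the right side. This is a contradiction. \eop

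\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{co:cont}}

\noindent\emph{Theorem~\ref{th:main}.} By Proposition~\ref{pr:naive}, Proposition~\ref{pr:pair} applies to any two points of $\I$, with $J'=J$. If $\widetilde G_j$ is monotone, so is $\bar G_j$. Hence (a) follows from (i) and (iii). Part (b) follows from (iv). If $\nu=1$, then by (i) the smaller of any two points of $\I$ belongs to a linear index structure. This is the first statement of (c).

For the second statement, take a linear index structure with error variance $\sigma^2$, and let $0<t\le\sigma^2$. Suppose $G$ is nonincreasing; the other case follows by changing the sign of the regressor. Let $S=\sup\{x:G(x)\ge U^*\}\in[-\infty,\infty]$. By Assumption~\ref{as:support}, $X^*$ has a density given $(U^*,V^*,W)$. So for each $y$, almost surely on the event $(y,W)\in J$,
\[
Y\le y\iff X^*-m_{(y,W)}\le S .
\]
Write $\varepsilon=\xi+\widetilde\varepsilon$, with independent normal terms of variances $t$ and $\sigma^2-t$. Put $\widetilde V^*=V^*+\xi$, $\widetilde X^*=X^*+\xi$ and $\widetilde S=S+\xi$. Then $\widetilde G(x)=\mathrm P(\widetilde S\ge x)=(G*\phi_t)(x)$ is continuous and strictly decreasing. Let $\widetilde U^*=\widetilde G(\widetilde S)$ when $S$ is finite, and $\widetilde U^*=U^*$ otherwise. This variable is uniform, and the last display becomes
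\[
Y\le y\iff\widetilde U^*\le(G_{(y,W)}*\phi_t)(\widetilde X^*).
\]
By Assumption~\ref{as:link}, this also holds when $(y,W)\notin J$. Let $\widetilde g(x,w,\cdot)$ be the quantile function of the distribution function $y\mapsto(G_{(y,w)}*\phi_t)(x)$. Then $Y=\widetilde g(\widetilde X^*,W,\widetilde U^*)$ almost surely, and $X=\widetilde X^*+\widetilde\varepsilon$. This structure satisfies Assumptions~\ref{as:basic} and~\ref{as:normal}, so $\sigma^2-t\in\I$. \eop

\medskip\noindent\emph{Corollary~\ref{co:cont}.} Write $G_y$ for $G_{(y,w)}$. By dominated convergence, $G_y$ and its convolutions with probability measures are continuous in $y\in\mathcal Y$ as elements of $L^1_{\rm loc}$. So each point of $R_y$ lies in $R_{y'}$ for all $y'$ near $y$. Since $\mathcal Y$ is connected, $\mathcal Y\times\{w\}$ is linked.

Suppose $\I$ has a point other than the true one. Of the two corresponding structures, let $\widetilde\M$ be the smoothing. By Proposition~\ref{pr:pair} and its proof, the $\widetilde G_y$ are strictly monotone and have at most two shapes.

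Each shape is a closed subset of $\mathcal Y$. Indeed, suppose $y_n\to y$ and $\widetilde G_{y_n}=\widetilde G_{y_0}(\cdot-m_n)$. The $m_n$ are bounded, since otherwise $\widetilde G_y$ would be constant. Any limit point $m$ of the $m_n$ satisfies $\widetilde G_y=\widetilde G_{y_0}(\cdot-m)$. By connectedness there is only one shape, so $\widetilde G_y=\widetilde G_{y_0}(\cdot-m_y)$ for all $y\in\mathcal Y$. The same argument shows that $m_y$ is continuous.

By (G1), the true structure also satisfies $G_y=G_{y_0}(\cdot-m_y)$. The function $m_y$ is not constant, and it is monotone because $\widetilde G_y$ is nondecreasing in $y$. Since $G_y$ is nondecreasing in $y$ as well, $G_{y_0}\le G_{y_0}(\cdot+d)$ a.e.\ for all small $d$ of one sign. Hence $G_{y_0}$ agrees a.e.\ with a monotone function. \eop

\subsection{Proof of Theorem~\ref{th:free}}

The reduction to a normal factor follows the argument of \citet{GLL22}. Take two equivalent structures. For a Borel set $D$ let
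\[
M_D(c)=\E[1\{(Y,Z,W)\in D\}e^{cV^*}],\qquad M(c)=\E[e^{cV^*}].
\]
By Assumption~\ref{as:basic}(iii), these functions are entire of order at most two. Since $X-Q=V^*+\varepsilon$ is observed, for real $\omega$,
\begin{equation}\label{eq:cf}
M_D(i\omega)\,\E[e^{i\omega\varepsilon}]=\widetilde M_D(i\omega)\,\E[e^{i\omega\widetilde\varepsilon}].
\end{equation}
Characteristic functions do not vanish near zero. So $M_D\widetilde M=\widetilde M_DM$ on a segment of the imaginary axis, and hence on $\C$. Thus $\widetilde M_D=\Lambda M_D$ for all $D$, where $\Lambda=\widetilde M/M$.

A zero of $\Lambda$ would be a common zero of all the $\widetilde M_D$, and a pole would be a common zero of all the $M_D$. Assumption~\ref{as:nonzero} excludes both. So $M$ and $\widetilde M$ have the same zeros, with multiplicities. By Hadamard's factorization theorem, $\Lambda$ is the exponential of a polynomial of degree at most two. Since $V^*$ and $\widetilde V^*$ have mean zero,
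\[
\Lambda(c)=e^{tc^2/2},\qquad t=\operatorname{Var}(\widetilde V^*)-\operatorname{Var}(V^*).
\]
If $t\ne0$, one structure is a smoothing of the other, and by \eqref{eq:cf} their error distributions differ. If $t=0$, they give the same distribution of $(Y,X^*,Z,W)$, and hence the same $G_j$ by \eqref{eq:basic}. They also have the same error distribution, by \eqref{eq:cf} and because the zeros of $M$ are isolated.

The proofs of the statements listed in the theorem use Assumption~\ref{as:normal} only to show that any two points of $\I$ are related by smoothing. They therefore apply without change. \eop

\end{document}
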